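\documentclass[a4paper,11pt]{report}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\theoremstyle{plain}
\newtheorem{mainthm}{Theorem}
\newtheorem{lem}{Lemma}[chapter]
\theoremstyle{definition}
\newtheorem{defn}[lem]{Definition}
\newtheorem{hyp}[lem]{Hypothesis}
\newtheorem{rem}[lem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eu}{\mathrm{e}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\score}{score}
\DeclareMathOperator{\live}{live}
\DeclareMathOperator{\trig}{trig}
\DeclareMathOperator{\vote}{vote}
\DeclareMathOperator{\med}{med}

\title{\textbf{An Approximation Threshold for\\ Distributionally Robust Games}\\[0.5cm]
\Large A Quasi-Polynomial Algorithm and, under PCP for PPAD,\\ Matching Hardness for a Large Constant Number of Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

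\chapter*{Abstract}

In a finite game with a fixed number of players and known payoffs in $[0,1]$, an equilibrium can be approximated to any constant error in quasi-polynomial time. Loizou introduced games in which only the support, the mean and a dispersion bound of the payoffs are known, and each player minimizes a worst case Conditional Value at Risk at some risk level $\eps$.

We study how much accuracy this risk aversion costs. For $0<\eps<1$, let $\tau\in(0,1)$ solve $(1-\eps)\eu^{\tau-1}+\eu^{-(1-\eps)\tau/\eps}=1$, and put $\alpha(\eps)=\eu^{\tau-1}-\tau$. For every fixed number of players and payoffs in $[0,1]$, we give a deterministic quasi-polynomial algorithm that attains any constant error above $\alpha(\eps)$. We then prove that any constant error below $\alpha(\eps)$ is PPAD-hard for a sufficiently large constant number of players. The hardness result assumes the PCP-for-PPAD conjecture, a proof of which was announced in 2026. The algorithm is unconditional. For the robust games of Aghassi and Bertsimas with polyhedral uncertainty, the same two statements hold with threshold $1/\eu$.

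\chapter{Introduction}

Nash \cite{nash} proved that finite games with known payoffs have equilibria, and Harsanyi \cite{harsanyi} extended the theory to payoffs with a known distribution. Aghassi and Bertsimas \cite{ab} replaced the distribution by an uncertainty set and let each player guard against its worst element.

In 2015, Loizou \cite{thesis,loizou} proposed a model that contains all three when there is no private information. Its players know an ambiguity set of distributions, and player $i$ judges a strategy by its worst case Conditional Value at Risk (CVaR) at a risk level $\eps_i$. The value $\eps_i=1$ means risk neutrality, and smaller values mean more risk aversion. Loizou described the equilibria by a multi-linear system and solved small examples at several risk levels. Existence was settled later \cite{qu}. These results do not say how well equilibria of large games can be computed, or how the answer depends on the risk levels.

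For ordinary games with a fixed number of players, inverse polynomial error is PPAD-hard \cite{dgp,cdt}. Every constant error can be reached in quasi-polynomial time by the sampling method of Lipton, Markakis and Mehta \cite{lmm}. For small constant error, such a running time is necessary under the exponential time hypothesis for PPAD \cite{rubinstein}.

The work closest to ours is that of Gangwani and Sinha \cite{gs}. They study games in which CVaR and related risk measures are taken over an explicit list of payoff samples. They obtain membership in PPAD, building on \cite{pvz}, and a quasi-polynomial approximation scheme. In the models of \cite{ab,thesis}, the payoffs range over a polytope given by inequalities. It may have exponentially many vertices, and a small sample of actions need not preserve the worst case payoff.

In this paper we show that a weaker guarantee survives, and we identify it. Let
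\begin{equation}\label{closed}
\alpha(\eps)=\eu^{\tau-1}-\tau,\qquad\text{where }\tau\in(0,1)\text{ solves }\ (1-\eps)\eu^{\tau-1}+\eu^{-(1-\eps)\tau/\eps}=1,
\end{equation}
for $0<\eps<1$, and let $\alpha(1)=0$ and $\alpha(0)=1/\eu$. A player's \emph{regret} is the most that he can gain by deviating. The games below are those of Definition \ref{game}; in particular, all possible payoffs lie in $[0,1]$.

\begin{mainthm}[Computation above the threshold]\label{upper}
Fix the number of players $N$ and a rational $\delta\in(0,1)$. There is a deterministic algorithm which, given a distributionally robust game with risk levels $\eps_1,\dots,\eps_N$, finds a profile in which each player $i$ has regret at most $\alpha(\eps_i)+\delta$. Given a robust game, it finds a profile with regrets at most $1/\eu+\delta$. With at most $n$ actions per player and input length $L$, its running time is
\[
\exp\big(O\big((\log n)^{\lceil 4N/\delta\rceil+1}\big)\big)\cdot\mathrm{poly}(L).
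\]
\end{mainthm}

\begin{mainthm}[Hardness below the threshold]\label{lower}
Assume PCP for PPAD (Hypothesis \ref{pcp}). For every rational $\eps\in(0,1)$ and every $0\le\beta<\alpha(\eps)$ there is a constant $N$ such that it is PPAD-hard to find a profile with all regrets at most $\beta$ in an $N$-player distributionally robust game with all risk levels equal to $\eps$. The same holds for robust games and every $0\le\beta<1/\eu$.
\end{mainthm}

Thus, if Hypothesis \ref{pcp} holds and PPAD cannot be solved in quasi-polynomial time, then $\alpha(\eps)$ is exactly the infimum of the errors that can be attained in quasi-polynomial time for every fixed number of players. We do not determine the threshold for a particular small number of players.

\section{Structure and Contributions of the Paper}

\begin{itemize}
\item Chapter 2 gives the model and the complexity hypothesis.
\item Chapter 3 shows that $\alpha(\eps)$ is the minimax regret of a pricing problem. For $\eps=0$ this problem, and its value $1/\eu$, are those of Bergemann and Schlag \cite{bs}.
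\item Chapter 4 proves Theorem \ref{upper}. The main step is that one profile can be an $\alpha$-approximate equilibrium of every game in a decreasing chain of relaxations. We combine this with a multiplicative weights argument as in \cite{ttv}, iterated in the manner of the strong regularity lemma \cite{afks}.
\item Chapter 5 proves Theorem \ref{lower}. Players who beat the minimax regret reveal information about a hidden number, and this information lets the game evaluate a circuit. The support polytope is a signed version of the Sherali--Adams relaxation \cite{sa}.
\item Chapter 6 tabulates the threshold and Chapter 7 concludes. The Appendix proves a decoding lemma used in Chapter 5.
\end{itemize}

\section{Notation}

\begin{itemize}
\item $[k]=\{1,\dots,k\}$, $[t]^+=\max\{t,0\}$ and $\clip(t)=\min\{1,[t]^+\}$.
\item $\bm x=(\bm x^1,\dots,\bm x^N)$ is a profile of mixed strategies. In $(\bm x^{-i},\bm w)$, player $i$ plays $\bm w$ instead.
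\item An \emph{array} $\bm A$ has one entry for each pure profile, and $\bm A(\bm x)$ is its expectation under $\bm x$.
\item A payoff matrix $\bm P=(\bm P^1,\dots,\bm P^N)$ consists of one array for each player.
\end{itemize}

\chapter{Mathematical Background}

\section{Distributionally Robust Games}

\begin{defn}[The model, from \cite{thesis,ab}]\label{game}
Let $\mathcal U=\{\bm P:\bm W\,\mathrm{vec}(\bm P)\le\bm h\}$ be a nonempty polytope of payoff matrices with entries in $[0,1]$. Given $\bm M\in\mathcal U$ and $s\ge0$, the ambiguity set is
\[
\mathcal F=\big\{Q:\ Q[\tilde{\bm P}\in\mathcal U]=1,\ \ \E_Q[\tilde{\bm P}]=\bm M,\ \ \E_Q\|\tilde{\bm P}-\bm M\|_1\le s\big\}.
\]
In the \emph{distributionally robust game} with risk levels $\eps_i\in(0,1]$, player $i$ has utility
\[
u_i(\bm x)=-\sup_{Q\in\mathcal F}Q\text{-CVaR}_{\eps_i}\big[-\tilde{\bm P}^i(\bm x)\big].
\]
In the \emph{robust game}, $u_i(\bm x)=\min_{\bm P\in\mathcal U}\bm P^i(\bm x)$. In both cases we put $V_i(\bm x)=\max_{\bm w}u_i(\bm x^{-i},\bm w)$, and the regret of player $i$ is $V_i(\bm x)-u_i(\bm x)$. All data are rational and listed explicitly.
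\end{defn}

We use the dual form of CVaR for a bounded loss $Y$ (see \cite{sdr}):
\[
\text{CVaR}_\eps[Y]=\max\{\E[ZY]:\ 0\le Z\le1/\eps,\ \E Z=1\}.
\]
The next lemma is an instance of the known correspondence between coherent risk measures and uncertainty sets \cite{nps}. Put
\[
d_\eps(p)=\min\Big\{p,\ \frac{1-\eps}{\eps}(1-p)\Big\},\qquad p\in[0,1].
\]

\begin{lem}[Worst case CVaR]\label{cvar}
Let $\mathcal U_1=\{\bm M\}$, and for $0<\eps<1$ let
\[
\mathcal U_\eps=\Big\{\bm P\in\mathcal U:\ \frac{\bm M-\eps\bm P}{1-\eps}\in\mathcal U,\ \ 2\eps\|\bm P-\bm M\|_1\le s\Big\}.
\]
Then $u_i(\bm x)=\min\{\bm P^i(\bm x):\bm P\in\mathcal U_{\eps_i}\}$, and
\begin{equation}\label{sandwich}
\bm M^i(\bm x)-d_{\eps_i}(\bm M^i(\bm x))\ \le\ u_i(\bm x)\ \le\ \bm M^i(\bm x).
\end{equation}
\end{lem}

\begin{proof}
The case $\eps_i=1$ is immediate, so let $\eps=\eps_i<1$. Given $Q\in\mathcal F$ and an admissible $Z$, put $\bm P=\E[Z\tilde{\bm P}]$ and $\bm P'=\E[(1-\eps Z)\tilde{\bm P}]/(1-\eps)$. Both lie in $\mathcal U$, and $\eps\bm P+(1-\eps)\bm P'=\bm M$. By Jensen's inequality,
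\[
2\eps\|\bm P-\bm M\|_1=\eps\|\bm P-\bm M\|_1+(1-\eps)\|\bm P'-\bm M\|_1\le s.
\]
Hence $\bm P\in\mathcal U_\eps$. Conversely, every $\bm P\in\mathcal U_\eps$ arises in this way from the distribution with mass $\eps$ on $\bm P$ and mass $1-\eps$ on $(\bm M-\eps\bm P)/(1-\eps)$.

The upper bound in \eqref{sandwich} holds because $\bm M\in\mathcal U_\eps$. Since $\bm P\ge0$ and $\bm P'\le1$, we have $\bm P^i(\bm x)\ge[\bm M^i(\bm x)-1+\eps]^+/\eps$. This is the lower bound.
\end{proof}

We treat a robust game as the case $\eps_i=0$, with $\mathcal U_0=\mathcal U$, $d_0(p)=p$ and all entries of $\bm M$ equal to $1$. Then \eqref{sandwich} still holds. For every $\eps\in[0,1]$, the function $d_\eps$ is concave and Lipschitz, and $p-d_\eps(p)$ is nondecreasing.

A minimizer in Lemma \ref{cvar} can be found by linear programming. Taking a basic solution, its encoding length is polynomial in $L$, whatever $\bm x$ is. By the minimax theorem, $V_i(\bm x)$ is also the value of a linear program.

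\section{PCP for PPAD}

A generalized circuit has nodes with values in $[0,1]$, and gates with one output and at most two inputs. Cycles are allowed, and no node is the output of two gates. At tolerance $\rho_1$, an arithmetic gate requires its output to be within $\rho_1$ of a constant, of an input scaled by a factor in $[0,1]$, or of a truncated sum or difference. A comparison gate must be correct to within $\rho_1$ when its inputs differ by more than $\rho_1$. A Boolean gate must be correct to within $\rho_1$ when its value is determined by inputs within $\rho_1$ of $0$ or $1$.

\begin{hyp}[PCP for PPAD]\label{pcp}
There are rational constants $\rho_1,\rho_2\in(0,1/2)$ such that it is PPAD-hard to satisfy all but a fraction $\rho_2$ of the gates of a generalized circuit at tolerance $\rho_1$.
\end{hyp}

Babichenko, Papadimitriou and Rubinstein \cite{bpr} conjectured this in a stronger, quasilinear form. A proof of that form has been posted in \cite{openai}. Since it is recent, we keep the statement as an explicit hypothesis.

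We use it through the following problem, in which $L_0$ and $\rho>0$ are constants.

\begin{defn}[Average Fixed Point]
We are given a finite set $\mathcal V$ and a map $f:[0,1]^{\mathcal V}\to[0,1]^{\mathcal V}$. Each $f_v$ is a rational, piecewise linear, $L_0$-Lipschitz function of two coordinates, called the inputs of $v$. We must find $\bm z$ with $|\mathcal V|^{-1}\sum_v|z_v-f_v(\bm z)|\le\rho$.
\end{defn}

Under Hypothesis \ref{pcp}, this problem is PPAD-hard for $L_0=O(1/\rho_1+1/(1-2\rho_1))$ and $\rho=\rho_1\rho_2/3$. Indeed, delete the nodes that occur in no gate, which leaves at most three nodes per gate. Let $f_v$ be the function of the gate with output $v$, interpolated piecewise linearly where the gate makes no demand, and let $f_v=0$ if there is no such gate. A gate is satisfied whenever $|z_v-f_v(\bm z)|\le\rho_1$, so the claim follows from Markov's inequality.

\chapter{The Threshold}

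Fix $\eps\in[0,1]$ and write $d=d_\eps$. Consider a seller who names a price $p$ without knowing the buyer's value $v$. He earns $p$ if $p\le v$, and $p-d(p)$ otherwise. This reflects \eqref{sandwich}: a strategy that promises $p$ in a relaxation of the game cannot be worth less than $p-d(p)$.

\section{Formulation of the Threshold}

Let $\varphi_t(p)$ solve $\frac{\partial}{\partial t}\varphi_t=-d(\varphi_t)$ with $\varphi_0=p$, and define
\begin{equation}\label{alpha}
\alpha(\eps)=\max_{p\in[0,1]}\mathcal R(p),\qquad
\mathcal R(p)=p-\int_0^1\varphi_t(p)\,dt=\int_0^1(1-t)\,d(\varphi_t(p))\,dt .
\end{equation}
This gives $\alpha(1)=0$ and $\alpha(0)=1/\eu$ directly.

\begin{lem}[Closed form]\label{form}
Let $0<\eps<1$. Then \eqref{alpha} agrees with \eqref{closed}, and
\[
(1-\eps)/\eu\ \le\ \alpha(\eps)\ \le\ (1-\eps)/2.
\]
If $\overline p$ maximizes $\mathcal R$ and $\underline p=\varphi_1(\overline p)$, then $d(\overline p)=\overline p-\underline p>0$.
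\end{lem}

\begin{proof}
The bounds follow from $\mathcal R(1-\eps)=(1-\eps)/\eu$ and $\max d=d(1-\eps)=1-\eps$. Since $\mathcal R(0)=\mathcal R(1)=0$, we have $0<\overline p<1$. The function $t\mapsto\mathcal R(\varphi_t(\overline p))$ is defined for all real $t$ and is maximal at $0$. Its derivative there is $-d(\overline p)+\overline p-\underline p$, which proves the last statement.

If $\overline p\le1-\eps$, then $d(\overline p)=\overline p>\overline p-\underline p$. If $\underline p\ge1-\eps$, then $d(\overline p)<\int_0^1d(\varphi_t(\overline p))\,dt=\overline p-\underline p$. Both are impossible, so $\varphi_\tau(\overline p)=1-\eps$ for some $\tau\in(0,1)$. With $\kappa=(1-\eps)/\eps$, solving the differential equation gives $\overline p=1-\eps\eu^{-\kappa\tau}$ and $\underline p=(1-\eps)\eu^{\tau-1}$.

The condition $\underline p=\overline p-d(\overline p)=1-\eu^{-\kappa\tau}$ is the equation in \eqref{closed}. Its left side is convex in $\tau$, exceeds $1$ at $\tau=0$, and is below $1$ at $\tau=1$ because $\eu^{-\kappa}<1/(1+\kappa)=\eps$. So the root is unique. Finally,
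\[
\mathcal R(\overline p)=(1-\eps+\eps\underline p)-\Big(\tau-\frac{\eps}{\kappa}\underline p\Big)-(1-\eps-\underline p)=\frac{\underline p}{1-\eps}-\tau=\eu^{\tau-1}-\tau.\qedhere
\]
\end{proof}

\section{The Two Sides of the Pricing Problem}

\begin{lem}[A good random price]\label{hedge}
For $0\le v\le p\le1$,
\[
\int_0^1\Big(\varphi_t(p)-d(\varphi_t(p))\,\mathbf 1[\varphi_t(p)>v]\Big)dt\ \ge\ v-\alpha(\eps).
\]
\end{lem}

\begin{proof}
The first term integrates to $p-\mathcal R(p)$. The second integrates to the distance travelled by $\varphi_t(p)$ while it is above $v$, which is at most $p-v$.
\end{proof}

For prices $p_0,\dots,p_m$, a vector $\bm\xi=(\xi_0,\dots,\xi_m)$ and a level $h\in\{0,\dots,m\}$, define the \emph{shortfall}
\[
\Delta(\bm\xi,h)=p_h-\sum_{k=0}^m\xi_k\big(p_k-d(p_k)\mathbf 1[k>h]\big).
\]

\begin{lem}[No better random price]\label{price}
Let $0<\eps<1$ and $\bar\alpha<\alpha(\eps)$. There are $m\ge1$ and rational prices $p_0,\dots,p_m\in[0,1]$ such that $\max_h\Delta(\bm\xi,h)\ge\bar\alpha$ for every probability vector $\bm\xi$.
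\end{lem}

\begin{proof}
Put $H(p)=(p-\underline p)/d(p)$ on $[\underline p,\overline p]$. It is nondecreasing, because $d$ is concave and positive there. By Lemma \ref{form} it runs from $0$ to $1$.

Take equally spaced prices from $p_0=\underline p$ to $p_m=\overline p$, and draw $h$ with $\Pr[h<k]=H(p_k)$. Every price has expected earnings $p_k-d(p_k)H(p_k)=\underline p$. Hence, for every $\bm\xi$,
\[
\E\,\Delta(\bm\xi,h)=\sum_{k=1}^m(p_k-p_{k-1})(1-H(p_k))\ \xrightarrow[m\to\infty]{}\ \int_{\underline p}^{\overline p}(1-H(p))\,dp.
\]
The substitution $p=\varphi_t(\overline p)$ gives $\int H(p)\,dp=\int_0^1(\varphi_t(\overline p)-\underline p)\,dt$. So the limit is $\mathcal R(\overline p)=\alpha(\eps)$. Take $m$ large and move the prices slightly to make them rational.
\end{proof}

\chapter{Computing Equilibria Above the Threshold}

\section{One Equilibrium for a Chain of Games}

For each player $i$, let $\{\bm M^i\}=\mathcal A_i^0\subseteq\mathcal A_i^1\subseteq\dots\subseteq\mathcal A_i^J$ be finite lists of arrays. Every member other than $\bm M^i$ has the form $\bm P^i$ with $\bm P\in\mathcal U_{\eps_i}$. Put
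\[
u_i^j(\bm x)=\min_{\bm A\in\mathcal A_i^j}\bm A(\bm x),\qquad V_i^j(\bm x)=\max_{\bm w}u_i^j(\bm x^{-i},\bm w).
\]
Then $u_i^0\ge u_i^1\ge\dots\ge u_i^J\ge u_i$.

\begin{lem}[Simultaneous equilibrium]\label{chain}
There is a profile $\bm x$ with $u_i^j(\bm x)\ge V_i^j(\bm x)-\alpha(\eps_i)$ for all $i\in[N]$ and all $j\in\{0,\dots,J\}$.
\end{lem}

\begin{proof}
Let $B_i(\bm x)$ be the set of strategies $\bm w$ with $u_i^j(\bm x^{-i},\bm w)\ge V_i^j(\bm x)-\alpha(\eps_i)$ for all $j$. This correspondence has convex values and a closed graph. By Kakutani's theorem, it suffices to show that its values are nonempty.

Fix $i$ and $\bm x^{-i}$ and omit them from the notation. Let $\bm w_k$ maximize $u^k$. For $t\in[0,1]$, put $p_t=\varphi_t(V^0)$, and let $k(t)$ be the largest $k$ with $V^k\ge p_t$. Define $\bm w=\int_0^1\bm w_{k(t)}\,dt$, and fix $j$.

If $p_t\le V^j$, then $k(t)\ge j$, so $u^j(\bm w_{k(t)})\ge u^{k(t)}(\bm w_{k(t)})\ge p_t$. For every $t$, the mean payoff $u^0(\bm w_{k(t)})$ is at least $p_t$. So \eqref{sandwich} gives $u^j(\bm w_{k(t)})\ge p_t-d(p_t)$. By concavity of $u^j$ and Lemma \ref{hedge}, $u^j(\bm w)\ge V^j-\alpha(\eps_i)$.
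\end{proof}

\section{The Algorithm}

Put $J=\lceil4N/\delta\rceil$, $\eta=\delta/(4N)$ and $T=\lfloor4N\eta^{-2}\ln n\rfloor+1$. Compute rationals $\alpha_i\in[\alpha(\eps_i),\alpha(\eps_i)+\delta/4]$. A \emph{$k$-slice} of an array is the vector, indexed by the actions of player $k$, obtained by fixing pure actions of all other players.

Start with $\mathcal A_i^0=\{\bm M^i\}$. In round $j=1,\dots,J$, build a tree of profiles of depth $T$ whose root is the uniform profile. Process each node $\bm y$ as follows.
\begin{enumerate}
\item If each player $i$ has regret at most $\alpha_i+3\delta/4$ at $\bm y$, output $\bm y$ and stop.
\item For each $i$, compute a worst case array $\bm A_i^{\bm y}$ as in Lemma \ref{cvar}, so that $\bm A_i^{\bm y}(\bm y)=u_i(\bm y)$. The \emph{tests at $\bm y$} are these $N$ arrays and all members of the lists $\mathcal A_1^{j-1},\dots,\mathcal A_N^{j-1}$.
\item If $\bm y$ has depth less than $T$, create a child for every player $k$ and every vector $\bm c$ such that $\bm c$ or $-\bm c$ is a $k$-slice of a test at $\bm y$. The child differs from $\bm y$ only in the strategy of player $k$, who plays action $e$ with probability
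\[
y^k_e\,\frac{1+\eta c_e/2}{1+\eta\langle\bm c,\bm y^k\rangle/2}.
\]
\end{enumerate}
At the end of the round, form $\mathcal A_i^j$ by adding all the arrays $\bm A_i^{\bm y}$ to $\mathcal A_i^{j-1}$.

\begin{lem}[The tree imitates every profile]\label{tree}
For every profile $\bm x$, the tree of a completed round has a node $\bm y$ such that every test $\bm A$ at $\bm y$ satisfies
\[
|\bm A(\bm x)-\bm A(\bm y)|\le N\eta\quad\text{and}\quad|\bm A(\bm x^{-i},\bm w)-\bm A(\bm y^{-i},\bm w)|\le N\eta\ \text{ for all }i,\bm w.
\]
\end{lem}

\begin{proof}
Walk down from the root. If some pair $(k,\bm c)$ of Step 3 has $\langle\bm c,\bm x^k-\bm y^k\rangle>\eta$, move to the corresponding child. The sum of relative entropies $\sum_k\mathrm{KL}(\bm x^k\|\bm y^k)$ is nonnegative and starts at no more than $N\ln n$. Since $t-t^2\le\ln(1+t)\le t$ for $|t|\le1/2$, each move lowers it by
\[
\sum_ex^k_e\ln\Big(1+\frac{\eta c_e}2\Big)-\ln\Big(1+\frac{\eta\langle\bm c,\bm y^k\rangle}2\Big)\ \ge\ \frac\eta2\langle\bm c,\bm x^k-\bm y^k\rangle-\frac{\eta^2}4\ >\ \frac{\eta^2}4 .
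\]
So the walk stops at a node of depth less than $T$. There, $|\langle\bm c,\bm x^k-\bm y^k\rangle|\le\eta$ for every $k$-slice $\bm c$ of every test. Replacing the strategies one player at a time gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Any output has the required regrets. Suppose that all $J$ rounds finish without an output. Take $\bm x$ from Lemma \ref{chain}. Each $V_i^j(\bm x)$ lies in $[0,1]$ and is nonincreasing in $j$. Hence there is a round $j$ with
\[
V_i^{j-1}(\bm x)-V_i^j(\bm x)\le N/J\le\delta/4\qquad\text{for all }i.
\]
Let $\bm y$ be the node of that round given by Lemma \ref{tree}. Recall that $N\eta=\delta/4$. For each $i$,
\begin{align*}
V_i(\bm y)\le V_i^{j-1}(\bm y)&\le V_i^{j-1}(\bm x)+\delta/4&&\text{(members of $\mathcal A_i^{j-1}$ are tests at $\bm y$)}\\
&\le u_i^j(\bm x)+\alpha(\eps_i)+\delta/2&&\text{(choice of $j$ and $\bm x$)}\\
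&\le\bm A_i^{\bm y}(\bm x)+\alpha(\eps_i)+\delta/2&&(\bm A_i^{\bm y}\in\mathcal A_i^j)\\
&\le u_i(\bm y)+\alpha(\eps_i)+3\delta/4&&\text{($\bm A_i^{\bm y}$ is a test at $\bm y$).}
\end{align*}
So the algorithm would have stopped at $\bm y$, a contradiction.

For the running time, let $\ell_j=\sum_i|\mathcal A_i^j|$. A node in round $j$ has at most $2Nn^{N-1}(\ell_{j-1}+N)$ children, and $T=O(\log n)$. Therefore $\log\ell_j=O(\log n\,(\log n+\log\ell_{j-1}))$. By induction, the tree of round $j$ has $\exp(O((\log n)^{j+1}))$ nodes. Each node results from at most $T$ updates by vectors of polynomial encoding length. So each child is created, and each linear program is solved, in time polynomial in $L$.
\end{proof}

\begin{rem}[Other ambiguity sets]
The proof uses only that $u_i$ is a lower envelope of arrays with entries in $[0,1]$, together with \eqref{sandwich}. It therefore applies to any ambiguity set supported on payoffs in $[0,1]$, given oracles for worst case arrays and best response values. Quasi-polynomially many calls give regret $1/\eu+\delta$ in general, and $\alpha(\eps_i)+\delta$ when all distributions in the set have the same known mean.
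\end{rem}

\chapter{Hardness Below the Threshold}

We reduce from Average Fixed Point. The adversary who selects the payoffs will in effect choose a \emph{witness}, which receives a score. Witnesses of nearly maximal score describe the current strategies accurately. If the maximal score $\theta$ were known, we could penalize a team of players only under such witnesses, and so force them to report a fixed point of $f$. However, $\theta$ depends on the profile. We therefore add players who face the pricing problem with $\theta$ as the unknown. If they beat $\alpha(\eps)$, their strategies confine $\theta$ to a short list, and a bounded number of teams covers the list.

Fix rationals $\bar\alpha$ and $\eta>0$ with $\beta+5\eta\le\bar\alpha<\alpha(\eps)$. Take $m$ and $p_0,\dots,p_m$ from Lemma \ref{price}, and put $d=d_\eps$ and $c=\eps/(1-\eps)$. In this chapter a \emph{constant} is a number that does not depend on the instance $f$. All random objects have finitely many outcomes.

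\section{Two Tools}

The first tool tolerates any fraction of false reports bounded below one half. It is proved in the Appendix.

\begin{lem}[Reporting a fixed point]\label{report}
There is an integer constant $C\ge1$ such that the following can be constructed from $f$ in polynomial time:
\begin{itemize}
\item a finite set $E$, with rational weights $\mu_e>0$ of total $|\mu|\le C$;
\item for each $e\in E$, an explicit random function $\psi_e:[0,1]^E\to[0,1]$. Each outcome reads at most $C$ coordinates, is $C$-Lipschitz in their Euclidean norm, and can be evaluated exactly on rational points in polynomial time.
\end{itemize}
For distributions $\bm y,\bm w$ on $E$, put $a_e(\bm y)=\min\{1,y_e/\mu_e\}$ and $\Psi_{\bm w}=\sum_ew_e\,\E\psi_e$. Then, for every $\bm y$:
\begin{enumerate}
\item[(a)] There is a $\bm w$ with $\Psi_{\bm w}(\bm a(\bm y))\le\eta$ such that, for $e$ drawn from $\bm w$, the function $\psi_e$ reads each coordinate $e'$ with probability at most $C\mu_{e'}$.
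\item[(b)] If $\Psi_{\bm y}(\bm a(\bm y))\le\frac12-\eta$, then a solution of Average Fixed Point can be computed from $\bm y$ in polynomial time.
\end{enumerate}
\end{lem}

For the second tool, consider functions on $\mathbb A^\Omega$, where $\mathbb A$ and $\Omega$ are finite. A function is \emph{$K$-local} if it depends on at most $K$ coordinates. Let $\mathcal L$ be the linear span of the $K$-local real functions. For $F\in\mathcal L$, let $\|F\|$ be the infimum of $\sum_l\max|F_l|$ over all ways to write $F=\sum_lF_l$ with $K$-local terms. This is a norm, and $\max|F|\le\|F\|$.

\begin{lem}[Changing the sample]\label{sample}
Let $g$ be continuous on a box $[-B,B]^r$, and let $K\ge kR$. Let $X_1,\dots,X_R$ be independent random $k$-local functions with values in the box, and let $\bar X$ be their average. Let $X'_1,\dots,X'_R$ be another such family, with $\E\bar X'=\E\bar X$ as functions. Then
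\[
\|\E g(\bar X)-\E g(\bar X')\|\to0\qquad\text{as }R\to\infty,
\]
at a rate that depends only on $g$ and the box.
\end{lem}

\begin{proof}
Every outcome of $g(\bar X)$ is $K$-local, so $\|\E g(\bar X)\|\le\max|g|$. By the Weierstrass theorem and linearity, we may assume that $g$ is a monomial of some degree $D\le R$.

Expand $\E g(\bar X)$ and $g(\E\bar X)$ as averages over index tuples in $[R]^D$. By independence, the terms with distinct indices agree. The other tuples form a fraction at most $D^2/R$. Each of their terms, in either expansion, is an average of $kD$-local functions bounded by $B^D$. Thus $\|\E g(\bar X)-g(\E\bar X)\|\le2B^DD^2/R$. The same holds for $\bar X'$.
\end{proof}

\section{Formulation of the Game}

Put $\gamma=\eta^2/(4C^3)$. For $r=0,1,\dots,\lfloor6m/\gamma\rfloor$, \emph{cell $r$} is the interval $[(r-1)\gamma,(r+1)\gamma]$. Let $R$ be a large constant, to be chosen last.

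\subsubsection*{The players}
\begin{itemize}
\item There are $6m$ \emph{teams}. Each has $R$ \emph{reporters}, whose action set is $E$.
\item There is one \emph{panel} for each sequence $\omega=(r_0>r_1>\dots>r_m)$ of cell indices whose consecutive differences are at least $3$. Each has $R$ \emph{pricers}, whose action set is $\{0,\dots,m\}$.
\item There is one \emph{bookkeeper}, described below, whose action affects nobody else.
\end{itemize}
The number of players is a constant.

\subsubsection*{Witnesses}
Put $\Omega=[6m]\times E$, $\mathbb A=\{0,1/R,\dots,1\}$ and $K=(12m+C)R$. A \emph{witness} is a point $\bm a=(\bm a^1,\dots,\bm a^{6m})\in\mathbb A^\Omega$.

Fix a pure profile and $l\in[R]$. Let $e(j,l)$ be the action of the $l$-th reporter of team $j$. Draw $e(l)$ from $\mu/|\mu|$, independently for each $l$. Define a vector $X_l(\bm a)$ whose first coordinate is
\[
\sum_{j=1}^{6m}\Big(a^j_{e(j,l)}-\frac{|\mu|}2\big(a^j_{e(l)}\big)^2\Big).
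\]
Its remaining coordinates list, for each panel, the indicator vector of the action of its $l$-th pricer. The function $X_l$ is $12m$-local. Let $\bar X$ be the average of $X_1,\dots,X_R$.

For a vector $(\sigma,\bm\xi)$ of this shape, where $\bm\xi=(\bm\xi^\omega)_\omega$, define
\begin{align*}
g_{\omega,0}(\sigma,\bm\xi)&=0,\qquad g_{\omega,k}(\sigma,\bm\xi)=\clip(\sigma/\gamma-r_k-1)\quad(1\le k\le m),\\
\live_r(\bm\xi)&=\min\big\{\clip\big((\bar\alpha-\Delta(\bm\xi^\omega,h))/\eta\big):\ \omega,h\text{ with }r_h=r\big\},\\
G(\sigma,\bm\xi)&=\sum_r\live_r(\bm\xi)\,\clip(\sigma/\gamma-r+1),\\
\trig_j(\sigma,\bm\xi)&=\clip\big(2G(\sigma,\bm\xi)-j+1\big)\qquad(j\in[6m]).
\end{align*}
An empty minimum is $1$. These functions do not depend on $R$, are Lipschitz on bounded sets, and are nondecreasing in $\sigma$. Because the indices in $\omega$ differ by at least $3$,
\begin{equation}\label{cell}
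g_{\omega,k}(\sigma,\bm\xi)=\mathbf 1[k>h]\qquad\text{when $\sigma$ lies in cell $r_h$ of $\omega$.}
\end{equation}

\subsubsection*{Means and deficits}
At each pure profile, we give each pricer or reporter $i$ a mean payoff $\bm M^i$ and a \emph{deficit} $D_i\in\mathcal L$:
\begin{center}
\begin{tabular}{|l|c|l|}\hline
Player and action&$\bm M^i$&$D_i(\bm a)$\\\hline
pricer of panel $\omega$ playing $k$&$p_k$&$d(p_k)\ \E\,g_{\omega,k}(\bar X(\bm a))$\\\hline
reporter of team $j$ playing $e$&$1-\eps$&$(1-\eps)\ \E\big[\trig_j(\bar X(\bm a))\,\psi_e(\bm a^j)\big]$\\\hline
\end{tabular}
\end{center}
The expectations are over the $e(l)$ and, independently, over $\psi_e$. Since $d(1-\eps)=1-\eps$, each deficit is an average of $K$-local functions with values between $0$ and $d(\bm M^i)$.

\subsubsection*{The ambiguity set}
Let $\mathcal Z$ be the set of linear functionals $\zeta$ on $\mathcal L$ with the following property. For each $T\subseteq\Omega$ with $|T|\le K$, the restriction of $\zeta$ to functions of the coordinates in $T$ is a convex combination of the functionals
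\[
F\mapsto F(\bm b)\quad\text{and}\quad F\mapsto-cF(\bm b),\qquad\bm b\in\mathbb A^T.
\]
Every $\zeta\in\mathcal Z$ satisfies $|\zeta(F)|\le(1+c)\|F\|$ on $\mathcal L$, and
\begin{equation}\label{local}
-c\max F\le\zeta(F)\le\max F\qquad\text{for every nonnegative $K$-local }F.
\end{equation}

The functions $\prod_{t\in T}\mathbf 1[a_t=b_t]$, with $|T|\le K$ and all $b_t\ne0$, form a basis of $\mathcal L$ of polynomial size. Use the values of $\zeta$ on this basis as coordinates. The condition for one $T$ confines a constant number of coordinates to a fixed rational polytope. So $\mathcal Z$ is described by polynomially many explicit inequalities.

The actions of the bookkeeper are the basis functions. For $\zeta\in\mathcal Z$, define a payoff matrix $\bm P(\zeta)$ as follows. A pricer or reporter $i$ receives $\bm M^i-\zeta(D_i)$. The bookkeeper receives $\frac12+\zeta(F)/(2+2c)$ when he plays $F$. All entries lie in $[0,1]$, by \eqref{local} and the inequalities $d(p)\le p$ and $c\,d(p)\le1-p$.

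Let $\mathcal U=\{\bm P(\zeta):\zeta\in\mathcal Z\}$ and $\bm M=\bm P(0)$, noting that $0\in\mathcal Z$. Let $s$ be the number of entries of $\bm M$, so that the dispersion constraint always holds. The bookkeeper's payoffs determine the coordinates of $\zeta$, and all other entries are affine functions of these. There are polynomially many pure profiles. Hence an inequality description of $\mathcal U$ can be written in polynomial time, and we have a game as in Definition \ref{game}.

\section{Analysing the Worst Case Payoffs}

Fix any mixed profile $\bm x$. Let $\bm y^j$ be the average strategy of team $j$, and $\bm\xi^\omega$ the average strategy of panel $\omega$. When the actions are drawn from $\bm x$, the functions $X_1,\dots,X_R$ are independent, and
\[
\E\bar X(\bm a)=(\score(\bm a),\bm\xi),\qquad\score(\bm a)=\sum_{j,e}\Big(y^j_ea^j_e-\frac{\mu_e}2(a^j_e)^2\Big).
\]
On $[0,1]^\Omega$ the score is maximized at $\bm a_*=(\bm a(\bm y^j))_j$. Its maximum $\theta$ lies in $[0,6m]$. A direct computation in each coordinate gives
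\begin{equation}\label{loss}
\theta-\score(\bm a)=\sum_{j,e}\Big(\frac{\mu_e}2\,(a^j_e-a^j_{*e})^2+[y^j_e-\mu_e]^+(1-a^j_e)\Big).
\end{equation}

\begin{lem}[Worst case payoffs]\label{payoffs}
If the constant $R$ is large enough, the following hold for every $\bm x$.
\begin{enumerate}
\item[(i)] For a pricer $i$ of panel $\omega$ and every strategy $\bm w$,
\[
\Big|u_i(\bm x^{-i},\bm w)-\sum_kw_k\big(p_k-d(p_k)\,g_{\omega,k}(\theta,\bm\xi)\big)\Big|\le\eta.
\]
\item[(ii)] If $\trig_j(\theta,\bm\xi)=1$, each reporter $i$ of team $j$ has $u_i(\bm x)\le(1-\eps)\big(1-\Psi_{\bm x^i}(\bm a_*^j)\big)+\eta$.
\item[(iii)] If $\trig_j(\theta-2\gamma,\bm\xi)=0$, each reporter $i$ of team $j$ has $V_i(\bm x)\ge1-\eps-3\eta$.
\end{enumerate}
\end{lem}

\begin{proof}
Below, $o(1)$ tends to zero as $R\to\infty$, uniformly in $f$, $\bm x$ and $\bm w$. We write $F\approx F'$ for $\|F-F'\|=o(1)$. Let $M^{\bm w}$ and $D^{\bm w}\in\mathcal L$ be the expected mean payoff and the expected deficit of player $i$ under $(\bm x^{-i},\bm w)$.

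\emph{Step 1: two bounds.} For a witness $\bm a$, the evaluation $\zeta(F)=F(\bm a)$ and the functional $-c\zeta$ both lie in $\mathcal Z$. Moreover $\eps\bm P(\zeta)+(1-\eps)\bm P(-c\zeta)=\bm M$. So $\bm P(\zeta)\in\mathcal U_\eps\subseteq\mathcal U$, and Lemma \ref{cvar} gives
\begin{equation}\label{two}
M^{\bm w}-\max_{\zeta\in\mathcal Z}\zeta(D^{\bm w})\ \le\ u_i(\bm x^{-i},\bm w)\ \le\ M^{\bm w}-D^{\bm w}(\bm a).
\end{equation}
The action of player $i$ changes every outcome of $\bar X$ by $O(1/R)$. Hence, with $\bar X$ drawn under $\bm x$ itself,
\begin{equation}\label{deficit}
D^{\bm w}\approx\sum_kw_k\,d(p_k)\,\E g_{\omega,k}(\bar X)\qquad\text{or}\qquad D^{\bm w}\approx(1-\eps)\,\E[\trig_j(\bar X)]\cdot\Psi_{\bm w}(\bm a^j),
\end{equation}
for a pricer and a reporter respectively.

\emph{Step 2: upper bounds.} In \eqref{two}, take $\bm a$ to be $\bm a_*$ rounded to the grid $\mathbb A$. Rounding changes the score and $\Psi_{\bm w}$ by $O(1/R)$. Each coordinate of $\bar X(\bm a)$ has variance $O(1/R)$. So we may replace $\bar X(\bm a)$ by $(\theta,\bm\xi)$ in \eqref{deficit}, at a cost $o(1)$. This proves (ii) and the upper bound on $u_i$ in (i).

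\emph{Step 3: the lower bound in (i).} The right side of \eqref{loss} is a nonnegative combination of $1$-local functions with values in $[0,1]$, of total weight at most $6m(C+1)$. It is therefore the expectation of a random $1$-local function with values in $[0,6m(C+1)]$. Take independent copies $\Lambda_1,\dots,\Lambda_R$ and put $X'_l=(\theta-\Lambda_l,\bm\xi)$.

Then $\E\bar X'=\E\bar X$, so Lemma \ref{sample} gives $\E g_{\omega,k}(\bar X)\approx\E g_{\omega,k}(\bar X')$. Every outcome of $g_{\omega,k}(\bar X')$ is $K$-local, and by monotonicity it takes values in $[0,g_{\omega,k}(\theta,\bm\xi)]$. By \eqref{local},
\[
\zeta\big(\E g_{\omega,k}(\bar X)\big)\le g_{\omega,k}(\theta,\bm\xi)+o(1)\qquad\text{for all }\zeta\in\mathcal Z.
\]
With \eqref{two} and \eqref{deficit}, this completes (i).

\emph{Step 4: proof of (iii).} Take $\bm w$ from Lemma \ref{report}(a) for $\bm y^j$. Let $Y_1,\dots,Y_R$ be independent copies of the random function $\bm a\mapsto\psi_e(\bm a^j)$, with $e$ drawn from $\bm w$. Take them independent of the $X_l$. By \eqref{deficit}, $D^{\bm w}\approx(1-\eps)\E[\trig_j(\bar X)\bar Y]$.

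This time we estimate \eqref{loss} on the coordinates that $Y_l$ reads. Put
\[
\Lambda_l^0(\bm a)=\frac1{2C}\sum_{e\text{ read by }Y_l}(a^j_e-a^j_{*e})^2.
\]
In $\E\Lambda^0_l$, the coefficient of $(a^j_e-a^j_{*e})^2$ is at most $\mu_e/2$. So $\theta-\score-\E\Lambda_l^0$ is still a nonnegative combination as in Step 3. It is the expectation of a bounded nonnegative random $1$-local function. Take independent copies $\Lambda^1_l$ of that function, and put $\Lambda_l=\Lambda_l^0+\Lambda_l^1$ and $X'_l=(\theta-\Lambda_l,\bm\xi)$.

The families $(X_l,Y_l)_l$ and $(X'_l,Y_l)_l$ are each independent, bounded by a constant that does not depend on $R$, and $(12m+C)$-local. Their averages have the same expectation. By Lemma \ref{sample},
\[
D^{\bm w}\approx(1-\eps)\,\E[\trig_j(\bar X')\,\bar Y].
\]
The Lipschitz bound gives $Y_l(\bm a)\le Y_l(\bm a_*)+C\sqrt{2C\Lambda_l(\bm a)}$. If $\trig_j(\bar X'(\bm a))>0$, then $\bar\Lambda(\bm a)<2\gamma$ by the assumption of (iii). In that case, concavity of the square root gives
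\[
\bar Y(\bm a)\le\bar Y(\bm a_*)+C\sqrt{4C\gamma}=\bar Y(\bm a_*)+\eta.
\]
So every outcome of $\trig_j(\bar X')\bar Y$ is a $K$-local function with values in $[0,\bar Y(\bm a_*)+\eta]$. By \eqref{local}, every $\zeta\in\mathcal Z$ has
\[
\zeta(D^{\bm w})\le\Psi_{\bm w}(\bm a^j_*)+\eta+o(1)\le2\eta+o(1).
\]
Now (iii) follows from \eqref{two}.
\end{proof}

\section{Recovering a Fixed Point}

\begin{proof}[Proof of Theorem \ref{lower}]
Fix $R$ as in Lemma \ref{payoffs}. Let $\bm x$ be a profile with all regrets at most $\beta$.

\emph{Few cells are live.} Suppose that $\live_r(\bm\xi)>0$ for $3m+1$ indices $r$. Listing them in decreasing order and taking every third gives a panel $\omega$ with $\Delta(\bm\xi^\omega,h)<\bar\alpha$ for all $h$. This contradicts Lemma \ref{price}. Hence $G(\theta,\bm\xi)\le3m$.

\emph{The true cell is live.} Put $r_*=\lfloor\theta/\gamma\rfloor$, so that $\theta$ lies in cell $r_*$. Let $\omega$ be a panel with $r_h=r_*$, and let $i$ be one of its pricers. Compare $\bm x^i$ with the pure action $h$. By \eqref{cell} and Lemma \ref{payoffs}(i), $\Delta(\bm x^i,h)\le\beta+2\eta$. Averaging over the panel gives $\Delta(\bm\xi^\omega,h)\le\bar\alpha-\eta$. Hence $\live_{r_*}(\bm\xi)=1$.

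\emph{One team has the right trigger.} The term $r_*$ of $G(\sigma,\bm\xi)$ equals $1$ at $\sigma=\theta$ and $0$ at $\sigma=\theta-2\gamma$. All terms are nonnegative and nondecreasing in $\sigma$. So
\[
1\le G(\theta,\bm\xi)\le3m\qquad\text{and}\qquad G(\theta-2\gamma,\bm\xi)\le G(\theta,\bm\xi)-1.
\]
Therefore $j=\lfloor2G(\theta,\bm\xi)\rfloor$ lies in $[6m]$, with $\trig_j(\theta,\bm\xi)=1$ and $\trig_j(\theta-2\gamma,\bm\xi)=0$.

\emph{That team solves the instance.} By Lemma \ref{payoffs}(ii),(iii) and Lemma \ref{form}, each reporter $i$ of team $j$ has
\[
(1-\eps)\,\Psi_{\bm x^i}(\bm a^j_*)\le\beta+4\eta\le\alpha(\eps)-\eta\le\frac{1-\eps}2-\eta.
\]
Averaging over the team gives $\Psi_{\bm y^j}(\bm a(\bm y^j))\le\frac12-\eta$. We apply Lemma \ref{report}(b) to each of the $6m$ teams and check the results. At least one is a solution of Average Fixed Point. This proves the first statement.

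For robust games, let $\beta<1/\eu$. Choose a rational $\eps>0$ with $\beta<(1-\eps)/\eu\le\alpha(\eps)$. In our construction the dispersion constraint is redundant, so $\mathcal U_\eps$ has an explicit inequality description of polynomial size. By Lemma \ref{cvar}, the robust game with uncertainty set $\mathcal U_\eps$ has the same utilities as the game above.
\end{proof}

\chapter{Numerical Evaluation}

The table evaluates \eqref{closed}, to three decimals, at risk levels used in the experiments of \cite{thesis}.

\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|c|}\hline
Risk level $\eps$&$1$&$0.75$&$0.5$&$0.25$&$0.05$&$0.01$&robust\\\hline
$\tau$&--&$0.486$&$0.278$&$0.125$&$0.023$&$0.005$&--\\\hline
$\alpha(\eps)$&$0$&$0.112$&$0.208$&$0.292$&$0.353$&$0.365$&$0.368$\\\hline
\end{tabular}
\end{center}

\noindent\textbf{Discussion of the Results.} The threshold is positive as soon as $\eps<1$. By Lemma \ref{form}, it is proportional to $1-\eps$ up to a factor between $1/\eu$ and $1/2$. At the customary levels of $5\%$ and $1\%$, it is already close to its value for fully robust players.

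\chapter{Conclusions and Future Direction of Research}

\section{Conclusions}

For any fixed number of players and payoffs in $[0,1]$, equilibria of distributionally robust games can be approximated in quasi-polynomial time to any constant error above $\alpha(\eps)$. Under PCP for PPAD, any smaller error than $\alpha(\eps)$ is PPAD-hard once the constant number of players is large enough. The two bounds meet because they come from the two optimal strategies of one pricing problem. The seller's strategy gives the algorithm, and the buyer's distribution gives the hard games.

\section{Future Direction of Research}

\begin{itemize}
\item \textbf{Few players.} The number of players in Theorem \ref{lower} grows as $\beta$ approaches $\alpha(\eps)$. The threshold for two or three players may be smaller.
\item \textbf{Running time.} The power of $\log n$ in Theorem \ref{upper} depends on $N$ and $\delta$. We do not know whether time $n^{O(\log n)}$ suffices.
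\item \textbf{Small dispersion.} Our hard games have a large $s$. It would be interesting to find the threshold as a function of both $\eps$ and $s$.
\end{itemize}

\chapter*{Appendix}
\section*{Proof of Lemma \ref{report}}

A report gives values for many nodes at once. This spreads false reports almost evenly over the nodes, so that a median removes them. The device is familiar from direct product theorems \cite{ijkw}. For hardness amplification in ordinary games with constantly many players, see \cite{dlwz}.

\subsubsection*{Construction}
Let $\Pi$ be the Markov matrix on $\mathcal V$ that moves a node to each of its two inputs with probability $1/2$. Let $\pi_0$ be uniform, and let $\pi$ be the distribution that solves $\pi=\frac12\pi_0+\frac12\pi\Pi$. Then $\pi\ge\pi_0/2$ and $\pi\Pi\le2\pi$. In particular, the first input of a $\pi$-random node has law at most $4\pi$, and so does the second. Put
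\[
\lambda=\frac8\eta,\qquad\nu=\frac\eta5,\qquad\sigma=\frac{\rho^2\nu}{32},\qquad t=\Big\lceil\frac{16\lambda}{\rho\nu^2}\Big\rceil,\qquad q=\Big\lceil\frac4{\sigma\eta}\Big\rceil .
\]
Let $\Gamma=\{0,1/q,\dots,1\}$, $E=\mathcal V^t\times\Gamma^t$ and $\mu_{I,\bm b}=\lambda\pi^t(I)$, where $\pi^t$ is the product distribution.

For $\bm a\in[0,1]^E$, write $|\bm a_I|=\sum_{\bm b}a_{I,\bm b}$, and define a measure on $E$ by
\[
\hat y_{\bm a}(I,\bm b)=\mu_{I,\bm b}\,a_{I,\bm b}\,\clip(2-2|\bm a_I|).
\]
It gives each tuple $I$ a total mass of at most $\lambda\pi^t(I)$. For a measure $y'$ on $E$, a node $v$ and a measure $\chi$ on $\Gamma$, define
\begin{align*}
\vote_v(y')(r)&=\frac1{t\pi_v}\sum_{l=1}^ty'\{(I,\bm b):I_l=v,\ b_l=r\}\qquad(r\in\Gamma),\\
\med(\chi)&=\int_0^1\clip\Big(\frac{\chi((r,1])-\chi([0,r])}\nu\Big)dr .
\end{align*}
The function $\med$ is Lipschitz. If a closed interval carries at least $\nu$ more $\chi$-mass than its complement, then $\med(\chi)$ lies in that interval. Indeed, the integrand is $1$ to the left of the interval and $0$ to its right.

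Put $z_v(\bm a)=\med(\vote_v(\hat y_{\bm a}))$, and define the ideal penalty
\[
\psi^\circ_{I,\bm b}(\bm a)=\min\Big\{1,\ 2|\bm a_I|+\frac1{\sigma t}\sum_{l=1}^t\big|b_l-f_{I_l}(\bm z(\bm a))\big|\Big\}.
\]
It uses the votes on the $2t$ inputs of $I_1,\dots,I_t$. The number $\vote_v(\hat y_{\bm a})(r)$ is the expectation of
\[
\lambda\,\clip(2-2|\bm a_{I'}|)\sum_{\bm b':\,b'_{l'}=r}a_{I',\bm b'}\ \in[0,\lambda],
\]
where $l'$ is uniform in $[t]$ and $I'$ is drawn from $\pi^t$ conditioned on $I'_{l'}=v$.

Define $\psi_{I,\bm b}$ by replacing each of the $2t$ votes with the average of $R'$ independent samples. The penalty is a Lipschitz function of these votes. So a large constant $R'$ ensures $|\E\psi_e(\bm a)-\psi^\circ_e(\bm a)|\le\eta/2$ for all $e$ and $\bm a$. There are polynomially many outcomes. Each reads a constant number of coordinates and is a rational piecewise polynomial with a bounded Lipschitz constant. Also $|\mu|=\lambda(q+1)^t$ is a constant.

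\subsubsection*{Proof of (a)}
Let $\bm a=\bm a(\bm y)$ and $\bm z=\bm z(\bm a)$. Under $\bm w$, draw $I$ from $\pi^t$ and let $b_l$ be a point of $\Gamma$ nearest to $f_{I_l}(\bm z)$. Since $\mu_ea_e\le y_e$, we have $\E|\bm a_I|\le1/\lambda$. So the ideal penalty has expectation at most $2/\lambda+1/(\sigma q)\le\eta/2$, and $\Psi_{\bm w}(\bm a)\le\eta$.

Each of the $2t$ inputs has law at most $4\pi$, so each sampled tuple has law at most $4\pi^t$. A coordinate $(I',\bm b')$ is therefore read with probability at most $(1+8tR')\pi^t(I')$. This is at most $C\mu_{I',\bm b'}$ for a large constant $C$.

\subsubsection*{Proof of (b)}
Keep $\bm a$ and $\bm z$ as above. The vector $\bm z$ is computable from $\bm y$ in polynomial time, and we show that it is a solution.

Call a report \emph{good} if its ideal penalty is below $1$. Under $\bm y$ the ideal penalty has expectation at most $(1-\eta)/2$. So the good reports have mass $g\ge(1+\eta)/2$. We have $\hat y_{\bm a}\le\bm y$, with equality on good reports, because these have $|\bm a_I|<1/2$. Split $\hat y_{\bm a}=y^++y^-$ into its good part and the rest. The two masses are $g$ and at most $1-g$.

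Let $y'$ be either part, and let $\phi(I)=y'(I,\cdot)/\pi^t(I)\in[0,\lambda]$ be the density of its marginal on tuples. The total mass of $\vote_v(y')$ is $\frac1t\sum_l\E[\phi\mid I_l=v]$. For $v$ drawn from $\pi$, its expectation is the mass of $y'$. Its variance is at most
\[
\frac1t\sum_{l=1}^t\mathrm{Var}\big(\E[\phi\mid I_l]\big)\le\frac{\mathrm{Var}(\phi)}t\le\frac\lambda t.
\]
The first displayed inequality holds because the functions $\E[\phi\mid I_l]-\E\phi$ are projections of $\phi-\E\phi$ onto orthogonal subspaces.

By Chebyshev's inequality, all nodes outside a set of $\pi$-measure $2\lambda/(t\nu^2)\le\rho/8$ receive vote mass at least $g-\nu$ from $y^+$ and at most $1-g+\nu$ from $y^-$.

Let $J_v=[f_v(\bm z)-\rho/4,\ f_v(\bm z)+\rho/4]$. A good report has average error below $\sigma$, so
\[
\sum_v\pi_v\sum_{r\in\Gamma}\vote_v(y^+)(r)\,|r-f_v(\bm z)|\le\sigma.
\]
By Markov's inequality, $\vote_v(y^+)$ puts mass at most $\nu$ outside $J_v$, except for a set of nodes of $\pi$-measure at most $4\sigma/(\rho\nu)=\rho/8$.

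For a node in neither exceptional set, the mass of $\vote_v(\hat y_{\bm a})$ inside $J_v$ exceeds its mass outside by at least
\[
(g-2\nu)-(1-g+2\nu)\ge\eta-4\nu=\nu.
\]
Hence $z_v\in J_v$ for such nodes. It follows that $\sum_v\pi_v|z_v-f_v(\bm z)|\le\rho/4+\rho/4$. Since $\pi_0\le2\pi$, the uniform average is at most $\rho$, as required. \qed

\end{document}
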